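\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Betti Numbers of the Decision Regions of Random Deep Networks with Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep sigmoidal networks with specially chosen weights can produce decision regions whose Betti numbers are exponential in the depth. Mean-field theory suggests that random weights should suffice, but it lets the width tend to infinity first. In this paper, we determine the topological complexity of Gaussian tanh, sigmoid and arctan networks whose width is a large constant and whose depth $L$ is arbitrarily large. Let the inputs fill a compact $d$-dimensional manifold, and let $\lambda$ be the mean-field stretching factor of one layer. With high probability, each Betti number $b_0,\dots,b_{d-1}$ of the decision region and of the decision boundary has exponential growth rate $d\log\max(1,\lambda)$, up to an error that vanishes with the width. When $\lambda>1$, every compact connected smooth domain of $\R^d$ occurs as a component at this rate. The upper bound comes from the total curvature of the hidden representation, and the lower bound from following nearly flat discs through the layers.
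\end{abstract}

\section{Introduction}

Explaining the benefit of depth is a basic task of deep learning theory. For classifiers, a natural measure of this benefit is the topology of the decision region, that is, the number of its components and holes. It is known from \cite{BS} that these numbers can grow exponentially with depth for sigmoidal networks of bounded width, but the weights in that construction are chosen by hand. Two questions follow. Is exponential growth typical for such an architecture? If so, what is its rate, and which shapes appear?

Existing evidence points in both directions. Random ReLU networks have, on average, only polynomially many linear regions \cite{HR}, so their exponential worst case is not typical. For random tanh networks, mean-field theory predicts a chaotic phase with exponentially complex geometry \cite{Poole}. That theory fixes the depth and sends the width to infinity, and it does not cover a network that is much deeper than it is wide. In such a network the representation of the input must fold repeatedly inside a fixed bounded set, and a positive fraction of the layers deviate strongly from their mean-field behavior.

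This paper answers both questions for Gaussian networks whose width exceeds a constant independent of the depth. Our contributions are the following:
\begin{itemize}
\item We find the exponential growth rate of the Betti numbers $b_0,\dots,b_{d-1}$ of the decision region and the decision boundary. The upper and lower bounds match, hold with high probability, and cover the ordered, critical and chaotic phases (Theorem \ref{thm:betti}).
\item In the chaotic phase, we show that a component of any prescribed shape lies at distance about $\lambda^{-L}$ from a given input, and that the decision boundary is not much closer than this (Theorem \ref{thm:local}).
\item In the chaotic phase and for input manifolds without boundary, we show that the expected Betti numbers are within constant factors of the expected volume of the last hidden representation (Theorem \ref{thm:mean}).
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} fixes the model and the tools. Section \ref{sec:geom} studies the curvature of hidden representations, and Section \ref{sec:top} gives the topological results. All proofs are collected in Section \ref{sec:proofs}. We close with some open questions.

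\subsection{Related work}\label{sec:related}

\cite{BS} introduces the sum of Betti numbers as a measure of expressiveness and uses it to separate deep networks from shallow ones. \cite{Gh,LL} give worst-case bounds on topology and on the degree of the Gauss map for Pfaffian activations. For random weights, \cite{Poole} derives the order-to-chaos transition at infinite width and observes numerically that decision boundaries become exponentially curved. \cite{Raghu} bounds from below the length of the image of a curve under finite networks with piecewise linear activations. \cite{HR,OH} estimate the expected number of regions and the measure of kink sets of finite ReLU networks, and \cite{DFZ} bounds the derivatives of wide random tanh networks. Closest to our question, \cite{DMSV,DL} compute expected boundary volumes and numbers of critical points for the infinite-width Gaussian field, and find three regimes as the depth grows. In comparison, we keep the width bounded, and we estimate the Betti numbers themselves, from both sides and with high probability.

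Three ideas in our proofs come from other areas. The bound of topology by total curvature is due to \cite{CL}. Producing components of a given shape from the support of a Gaussian field is the barrier method of \cite{NS,GW,SW}. Our recursion for the size of flat discs is modeled on the growth lemmas of hyperbolic dynamics \cite{CM}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Random fully-connected networks}

The inputs range over a compact smooth submanifold $X\subset\R^{d_0}$ of dimension $d\ge1$, possibly with boundary, such as a ball or a sphere. The hidden widths are $d_1,\dots,d_L$, and \emph{the width} of the network is their minimum. Weights leaving layer $l$ are $N(0,\sigma_w^2/d_l)$, biases are $N(0,\sigma_b^2)$, all are independent, and $\sigma_w,\sigma_b>0$. After multiplying the activations of layer $l$ by $\sigma_w/\sqrt{d_l}$, the network reads
\begin{equation}\label{eq:net}
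h^0(x)=\frac{\sigma_w x}{\sqrt{d_0}},\qquad
h^l=\frac{\sigma_w}{\sqrt{d_l}}\,\phi\big(G^lh^{l-1}+\sigma_b\beta^l\big),\qquad
f=\langle a,h^L\rangle+\sigma_b\beta,
\end{equation}
where $G^l,\beta^l,a,\beta$ have independent standard Gaussian entries. The decision region is $X_+=\{x\in X: f(x)\ge0\}$, and the decision boundary is $Z=\{x\in X:f(x)=0\}$.

We assume that $\phi$ is smooth, that $\phi,\phi',\phi''$ are bounded, that $\phi'$ is even and nonincreasing on $[0,\infty)$, and that $\phi'(t)\ge ce^{-C|t|}$ for some $c,C>0$. This covers tanh, sigmoid and arctan. For $z\sim N(0,q)$, put
$$
V(q)=\sigma_b^2+\sigma_w^2\,\E\phi(z)^2,\qquad \gamma(q)=\sigma_w^2\,\E\phi'(z)^2 .
$$
The map $V$ has a unique fixed point $q_*$ (see Subsection \ref{sec:pf-mf}), and we define
$$
\lambda=\sqrt{\gamma(q_*)} .
$$
The number $\lambda^2$ is called $\chi_1$ in \cite{Poole}, and $\lambda>1$ is the chaotic phase. For fixed $\sigma_b$ this phase contains all large $\sigma_w$, because $q_*=O(\sigma_w^2)$ and $\gamma(q)\ge c\sigma_w^2/\sqrt{1+q}$.

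Fix $R\ge\max(\sigma_w\sup|\phi|,\max_X|h^0|)$, so that $|h^l|\le R$ for all $l$, and write $q(h)=\sigma_b^2+|h|^2$. The closed unit ball of $\R^d$ is $\B$. We use $\|\cdot\|$ for operator norms, $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\|Y\|_p=(\E|Y|^p)^{1/p}$. Constants may depend on $\phi,\sigma_w,\sigma_b,X$ and on the parameters fixed in each statement. They never depend on $L$ or on the widths.

\subsection{Differential geometry and topology}\label{sec:dg}

Let $h$ be an immersion of $X$ into a Euclidean space. Denote by $J(x)$ its volume Jacobian and by $\kappa(x)$ the Hilbert--Schmidt norm of its second fundamental form $\mathrm{II}$ in the induced metric. A point $x$ is critical for $\langle a,h\rangle$ exactly when $a$ is normal to $h$ at $x$. The map $(x,a)\mapsto a$ on the normal bundle has Jacobian $|\det\langle a,\mathrm{II}\rangle|$. For standard Gaussian $a$, the area formula therefore gives the Chern--Lashof identity \cite{CL},
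\begin{equation}\label{eq:CL}
\E\,\#\{\text{critical points}\}=(2\pi)^{-d/2}\int_X\E|\det\langle a,\mathrm{II}\rangle|\,J\,dx\le C\int_XJ\kappa^d\,dx .
\end{equation}

Let $b_j$ be the $j$th Betti number and $b=\sum_jb_j$. By Sard's theorem, for almost all $(a,\beta)$ the function $f=\langle a,h\rangle+\sigma_b\beta$ and its restriction to $\partial X$ are Morse, $0$ is a regular value of both, and $df\ne0$ on $\partial X$. Let $\mu$ be their total number of critical points. The Morse inequalities for manifolds with boundary \cite{MC} bound each of $b(\{f\ge0\})$, $b(\{f\le0\})$ and $b(X)$ by $\mu$. Together with the Mayer--Vietoris sequence, they give
\begin{equation}\label{eq:morse}
b(X_+)\le\mu,\qquad b(Z)\le3\mu .
\end{equation}

A \emph{shape} is a compact connected smooth $d$-dimensional submanifold with boundary $D\subset\R^d$. A \emph{$D$-island} of a $C^1$ function $g$ is a compact component of $\{g\ge0\}$ that lies in the interior of the domain, contains no point where $g$ and $dg$ both vanish, and is diffeomorphic to $D$. By the isotopy lemma, a $D$-island persists under perturbations that are $C^1$-small on a neighborhood of it. Hence the set $\mathcal O_D$ of functions with a $D$-island is open in $C^1(\B)$, and it is clearly nonempty.

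Let $n_D$ be the number of $D$-islands of the network output $f$. Put $D_0=\B$, and for $1\le j\le d-1$ let $D_j$ be a tubular neighborhood of a round $j$-sphere. Both $D_j$ and $\partial D_j$ have nonzero $j$th Betti number, so
\begin{equation}\label{eq:nD}
b_j(X_+)\ge n_{D_j},\qquad b_j(Z)\ge n_{D_j},\qquad n_D\le b_0(X_+).
\end{equation}

\subsection{Gaussian fields}

We use three standard facts.
\begin{itemize}
\item[(G1)] (Kolmogorov's criterion.) Let $p>2d$. A family of random $C^1$ functions on $\B$ with $\|g(0)\|_p+\|\nabla g(0)\|_p\le C$ and $\|\nabla g(u)-\nabla g(u')\|_p\le C|u-u'|^{1/2}$ is tight in $C^1(\B)$. If a map $\Psi$ from $\B$ to a Hilbert space is bounded in $C^{1,1/2}$, the centered Gaussian field with covariance $\sigma_b^2+\langle\Psi(u),\Psi(u')\rangle$ has a version that satisfies these bounds.
\item[(G2)] The reproducing kernel Hilbert space (RKHS) of a centered Gaussian element of $C^1(\B)$ is contained in its support \cite{Bog}. If two covariances satisfy $K^0=\sum_{k\ge1}t_k(K^1)^k$ pointwise with all $t_k>0$, then the RKHS of $K^0$ contains the algebra generated by the RKHS of $K^1$ \cite{Aron}.
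\item[(G3)] (Nachbin's theorem \cite{Nach}.) Suppose that an algebra of $C^1$ functions on a manifold has no common zero, separates points, and contains for each nonzero tangent vector a function with nonzero derivative along it. Then the algebra is dense for $C^1$ convergence on compact sets.
\end{itemize}

\section{Curvature of hidden representations}\label{sec:geom}

In this section, we describe how the layers stretch and bend the input manifold. We begin with infinite width, pass to finite width and bounded depth, and then treat arbitrary depth. The key observation is that bad layers need not be avoided. In the chaotic phase, the bending that they create is flattened by the stretching in later layers, and this can be expressed as a contraction of moments.

\subsection{Infinite width}

Let $W$ be an isonormal Gaussian process on $\ell^2$, and let $\beta$ be an independent standard Gaussian. An infinitely wide layer is the deterministic map
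$$
\F(h)=\sigma_w\,\phi\big(W(h)+\sigma_b\beta\big)
$$
from $\ell^2$ to the $L^2$ space of $(W,\beta)$. We identify this $L^2$ space isometrically with $\ell^2$, and we regard Euclidean spaces as subspaces of $\ell^2$. Then $\F$ maps the ball of radius $R$ into itself.

\begin{lemma}\label{lem:mf}
There is $A\ge1$ such that the following hold for all $l\ge0$ and $|h|,|h'|\le R$.
\begin{itemize}
\item[a)] $q(\F^lh)\to q_*$ at a geometric rate, uniformly in $h$.
\item[b)] $A^{-1}\lambda^l|v|\le|D\F^l(h)v|\le A\lambda^l|v|$ for all $v$.
\end{itemize}
If $\lambda>1$, there are also $c>0$ and $c_*\in(0,1)$ such that:
\begin{itemize}
\item[c)] $\|D\F^l(h)-D\F^l(h')\|\le A\lambda^{2l}|h-h'|$.
\item[d)] $|\F^lh-\F^lh'|\ge c\min(1,\lambda^l|h-h'|)$.
\item[e)] For each $\tau>0$, $\sigma_b^2+\langle\F^lh,\F^lh'\rangle\to c_*q_*$ uniformly on $|h-h'|\ge\tau$.
\end{itemize}
\end{lemma}

Parts a) and e) are uniform versions of the fixed-point analysis in \cite{Poole}.

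\subsection{Finite width and bounded depth}

A \emph{block} of length $k$ is a composition $F$ of $k$ independent random layers as in \eqref{eq:net}, acting on a Euclidean space of any dimension. Given a point $h$ and a $d$-dimensional subspace $T$, let $s_-\le s_+$ be the extreme singular values of $DF(h)|_T$.

\begin{lemma}\label{lem:block}
Fix $k$ and $p\ge2$. The following hold uniformly over blocks of length $k$, points of norm at most $R$, unit vectors $v,w,v_i$, and subspaces $T$.
\begin{itemize}
\item[a)] The norms $\|DF(h)v\|_p$ and $\|D^2F(h)(v,w)\|_p$ are bounded. So is $\|1/s_-\|_p$ if the width is large enough.
\item[b)] For any fixed number of pairs $(h_i,v_i)$, the Gram matrix of the vectors $F(h_i)$, $DF(h_i)v_i$ differs from that of $\F^k(h_i)$, $D\F^k(h_i)v_i$ by $o(1)$ in probability as the width tends to infinity.
\item[c)] If the width is large enough, then
$$
\|DF(h)v\|_p\le2A\lambda^k,\qquad\|s_+\|_p\le2A\lambda^k,\qquad\|1/s_-\|_p\le2A\lambda^{-k}.
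$$
\end{itemize}
\end{lemma}

The constant $2A$ in c) does not depend on $k$. Cutting a deep network into long blocks therefore costs little per layer.

\subsection{Finite width and arbitrary depth}

If the width is at least $2d$, every $h^l$ is almost surely an immersion of $X$. Indeed $\phi'>0$, the unit tangent bundle of $X$ has dimension $2d-1$, and annihilating a given nonzero vector imposes $d_l\ge2d$ linear conditions on $G^l$. Let $J_l,\kappa_l$ be the Jacobian and curvature of $h^l$, and put
$$
\mathcal V_L=\int_XJ_L\,dx,\qquad\mathcal T_L=\int_XJ_L\kappa_L^d\,dx .
$$

\begin{lemma}\label{lem:curv}
For every $\eps>0$ there are $N,L_0,C$ such that, for width at least $N$ and $L\ge L_0$,
$$
\E\mathcal T_L\le Ce^{\eps L}\max(1,\lambda)^{dL}.
$$
If $\lambda>1$, then also $\E\mathcal T_L\le C\,\E\mathcal V_L$.
\end{lemma}

For lower bounds we need control over whole neighborhoods. An \emph{$r$-disc} is a smooth map $\psi$ from $\B$ to a Euclidean space such that $|\psi|\le R$, the linear map $D\psi(0)/r$ is an isometric embedding, and $\|D^2\psi\|_{L^{2d}(\B)}\le\eta r$. Here $\eta=\eta(d)>0$ is chosen so small that Morrey's inequality, applied to each scalar projection of $D\psi$, gives
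\begin{equation}\label{eq:holder}
\|D\psi(u)-D\psi(u')\|\le\tfrac r2|u-u'|^{1/2}.
\end{equation}
In particular,
\begin{equation}\label{eq:bilip}
\tfrac r2|u-u'|\le|\psi(u)-\psi(u')|\le\tfrac{3r}2|u-u'| .
\end{equation}
For $0<\theta\le1$, the map $u\mapsto\psi(\theta u)$ is a $\theta r$-disc.

\begin{lemma}\label{lem:disc}
Let $\lambda>1$. There is $A_1$ such that the following holds for every $m$, all sufficiently small $r_0$ and all sufficiently large widths, where both thresholds depend on $m$. Let $\psi$ be an $r$-disc with $r\le r_0$, let $F$ be a block of length $k\in[m,2m]$, and let $s_\pm$ refer to $\psi(0)$ and the image of $D\psi(0)$. Then there are a random number $\Gamma>0$ and a random $d\times d$ matrix $Q$ such that $F\circ\psi\circ Q$ is an $r'$-disc with $r'=\min(r_0,\Gamma r)$, and
$$
\|1/\Gamma\|_2\le A_1\lambda^{-k},\qquad\|Q\|=\frac{r'}{s_-r}\le1,\qquad\|Q^{-1}\|=\frac{s_+r}{r'} .
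$$
\end{lemma}

\section{Topology of decision regions}\label{sec:top}

In this section, we first describe the decision region near one input, and then count components and holes over all of $X$.

\subsection{The neighborhood of one input}

A bounded number of layers is enough to create an island on a disc of given size.

\begin{lemma}\label{lem:island}
Let $\lambda>1$, let $r,\delta>0$, and let $D$ be a shape. There are $n$ and $N$ such that, for every $r$-disc $\psi$ and every block $F$ of length $n$ and width at least $N$, the function $g=\langle a,F\circ\psi\rangle+\sigma_b\beta$ has a $D$-island with probability at least $1-\delta$. Moreover, these functions $g$ form a tight family in $C^1(\B)$.
\end{lemma}

\begin{thm}\label{thm:local}
Let $\lambda>1$, let $\eps,\delta>0$, let $D$ be a shape, and let $X_0\subset X\setminus\partial X$ be compact. There are $N$ and $L_0$ such that the following holds for every network of width at least $N$ and depth $L\ge L_0$, and every $x\in X_0$. With probability at least $1-\delta$, the geodesic ball of radius $e^{\eps L}\lambda^{-L}$ around $x$ contains a $D$-island of $f$, and the ball of radius $e^{-\eps L}\lambda^{-L}$ does not meet the decision boundary.
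\end{thm}

\textbf{Remark.} Suppose that $X$ is a ball in $\R^d$ with $d\ge2$. At the point of the island farthest from $x$, all principal curvatures of $Z$ are at least $e^{-\eps L}\lambda^L$. Thus exponentially curved pieces of the decision boundary, observed numerically in \cite{Poole}, lie exponentially close to most inputs.

\subsection{Betti numbers}

The next theorem is our main result. Note that $N$ does not depend on $L$.

\begin{thm}\label{thm:betti}
Let $\sigma_w,\sigma_b>0$ be arbitrary, let $\eps,\delta>0$, and let $D$ be a shape. There are $N$ and $L_0$ such that the following holds for every network of width at least $N$ and depth $L\ge L_0$. With probability at least $1-\delta$, each of the numbers
$$
M\in\{n_D\}\cup\{b_j(X_+),\,b_j(Z):\ 0\le j\le d-1\}
$$
satisfies
$$
\Big|\frac1L\log(1+M)-d\log\max(1,\lambda)\Big|\le\eps .
$$
\end{thm}

\textbf{Remark.} At a fixed width, the failure probability in the chaotic phase cannot tend to zero with $L$. The event $\sigma_b|\beta|>R|a|$ makes $Z$ empty, and its probability is positive and depends on the architecture only through $d_L$.

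\textbf{Remark.} A ReLU network on $\R^d$ with $k$ hidden layers of width $w$ is affine on each of at most $(w+1)^{dk}$ convex cells. Its decision region in a ball therefore has at most that many components. For $\lambda>1$, it needs width exponential in $L/k$ to reproduce the topology of a \emph{typical} network \eqref{eq:net}, which has only $O(L)$ parameters when all its hidden widths equal $N$.

In expectation, the factor $e^{\pm\eps L}$ can be replaced by a constant if we compare with the volume at the given finite width.

\begin{thm}\label{thm:mean}
Let $\lambda>1$, let $\partial X=\emptyset$, and let $D$ be a shape. There are $N,L_0$ and $c,C>0$ such that, for width at least $N$ and $L\ge L_0$, each number $M$ of Theorem \ref{thm:betti} satisfies
$$
c\,\E\mathcal V_L\le\E M\le C\,\E\mathcal V_L .
$$
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:mf}}\label{sec:pf-mf}

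\textbf{a)} We have $q(\F h)=V(q(h))$, and $V$ takes its values in $I=[\sigma_b^2,\sigma_b^2+R^2]$. The function $\phi_o=\phi-\phi(0)$ is odd, and $0\le t\phi_o(t)\phi'(t)\le\phi_o(t)^2$ because $\phi'$ is nonincreasing in $|t|$. Hence
$$
0\le qV'(q)=\sigma_w^2\,\E[z\phi_o(z)\phi'(z)]\le V(q)-\sigma_b^2 .
$$
So $V$ is a strict contraction of $I$ in the coordinate $\log q$. This proves a), and also the existence and uniqueness of $q_*$. Since $\gamma$ is positive and Lipschitz on $I$, it follows that
\begin{equation}\label{eq:prod}
c\lambda^{2l}\le\prod_{j<l}\gamma\big(q(\F^jh)\big)\le C\lambda^{2l}.
\end{equation}

\textbf{b)} Put $z=W(h)+\sigma_b\beta$ and $q=q(h)$. Since $\phi''$ is bounded and Gaussians have finite fourth moments, $\F$ is Fr\'echet differentiable with Lipschitz derivative, and
$$
v_1:=D\F(h)v=\sigma_w\phi'(z)W(v).
$$
Write $W(v)=tz+\xi$, where $\xi$ is independent of $z$. Its variance is
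$$
S(h,v)=\min_{\alpha\in\R}\big(|v-\alpha h|^2+\alpha^2\sigma_b^2\big)=|v|^2-\frac{\langle h,v\rangle^2}{q}\in\Big[\frac{\sigma_b^2}{q}|v|^2,\ |v|^2\Big].
$$
The function $\phi'(z)^2$ is nonincreasing in $|z|$, so $\E[\phi'(z)^2z^2]\le q\,\E\phi'(z)^2$. Therefore
$$
|v_1|^2\le\gamma(q)\big(t^2q+S(h,v)\big)=\gamma(q)|v|^2 .
$$
On the other hand, $\sigma_w\phi'(z)\xi$ is orthogonal to every function of $z$, and $v_1-\alpha\F h$ differs from it by such a function. Thus $S(\F h,v_1)\ge\gamma(q)S(h,v)$. Iterating the two inequalities and using \eqref{eq:prod} gives b).

\textbf{c)} Let $h_j=\F^jh$, $h_j'=\F^jh'$ and $\Delta_j=|h_j-h_j'|$. By b) and convexity of the ball, $\Delta_j\le A\lambda^j\Delta_0$. The difference in c) equals
$$
\sum_{j<l}D\F^{l-j-1}(h_{j+1})\big[D\F(h_j)-D\F(h_j')\big]D\F^j(h').
$$
Its norm is at most $C\sum_{j<l}\lambda^{l+j}\Delta_0\le C'\lambda^{2l}\Delta_0$. Enlarging $A$ proves c).

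\textbf{d)} Let $z'=W(h')+\sigma_b\beta$. For a large constant $t_0$, with probability at least $1/2$ we have $|z|,|z'|\le t_0$ and $|z-z'|\ge\Delta_0/2$. On this event $|\phi(z)-\phi(z')|\ge\phi'(t_0)\Delta_0/2$. So one step decreases a distance by at most a constant factor. Next, b), c) and Taylor's formula give
\begin{equation}\label{eq:taylor}
\Delta_j\ge\lambda^j\Delta_0/(2A)\qquad\text{whenever }\lambda^j\Delta_0\le A^{-2}.
\end{equation}
Choose $k$ with $\lambda^k\ge2A$. By \eqref{eq:taylor}, $\F^k$ does not decrease distances that are at most $A^{-2}\lambda^{-k}$. These two facts imply $\Delta_l\ge c\min(1,\Delta_j)$ for all $j\le l$. Apply this with the largest $j\le l$ such that $\lambda^j\Delta_0\le A^{-2}$, or with $j=0$ if there is none. This proves d).

\textbf{e)} Let $c_l=(\sigma_b^2+\langle h_l,h_l'\rangle)/\sqrt{q(h_l)q(h_l')}$. When both variances equal $q_*$, the Hermite expansion of $\phi$ shows that one layer maps the correlation $t$ to
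$$
\C(t)=\sum_{k\ge0}p_kt^k,\qquad p_k\ge0,\qquad\sum_kp_k=1,\qquad\sum_kkp_k=\lambda^2>1 .
$$
Here $p_0>0$ because $\sigma_b>0$, and $p_1>0$ because $\phi'>0$. Infinitely many $p_k$ are positive because $\phi$ is not a polynomial. By convexity, $\C$ has a unique fixed point $c_*\in(0,1)$, and the iterates $\C^j$ converge to $c_*$ on $[0,1)$.

For $|t|\le t_1<1$ we have $|\C^j(t)-\C^j(0)|\le\C^j(t_1)-\C^j(0)\to0$. Also $\C$ maps $[-1,t_1]$ into a compact subset of $(-1,1)$, since $p_0,p_1>0$. So $\C^j\to c_*$ uniformly on $[-1,t_1]$.

By a) and d), there is $t_1<1$ such that $c_l\le t_1$ for all large $l$, uniformly on $\Delta_0\ge\tau$. By a) and uniform continuity, $c_{l+j}=\C^j(c_l)+o(1)$ as $l\to\infty$, uniformly, for each fixed $j$. Letting $l\to\infty$ and then $j\to\infty$ proves e). \qed

\subsection{Proof of Lemma \ref{lem:block}}

\textbf{a)} For a single layer with $\nu$ neurons,
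$$
|DF(h)v|^2=\frac{\sigma_w^2}{\nu}\sum_{i=1}^\nu\phi'(z_i)^2(Gv)_i^2,\qquad
|D^2F(h)(v,w)|^2=\frac{\sigma_w^2}{\nu}\sum_{i=1}^\nu\phi''(z_i)^2(Gv)_i^2(Gw)_i^2,
$$
where each $z_i$ is centered Gaussian with variance in $I$. Jensen's inequality bounds all moments of these averages independently of $\nu$.

Next, $s_-^2$ is the least eigenvalue of $\sigma_w^2\nu^{-1}\sum_i\phi'(z_i)^2\xi_i\xi_i^T$, where the $\xi_i$ are independent standard Gaussian vectors in $\R^d$. Fix an integer $\nu_0>d+2p$, and form $\lfloor\nu/\nu_0\rfloor$ disjoint groups of $\nu_0$ neurons. Let $\omega_j$ be the least eigenvalue of $\sum\phi'(z_i)^2\xi_i\xi_i^T$ over group $j$. With $i$ ranging over this group,
$$
\omega_j^{-1}\le\max_i\phi'(z_i)^{-2}\cdot\operatorname{tr}\Big[\Big(\sum_i\xi_i\xi_i^T\Big)^{-1}\Big].
$$
The first factor has bounded moments of every order. The second is a sum of $d$ reciprocals of chi-square variables with $\nu_0-d+1>2p$ degrees of freedom. By Cauchy--Schwarz, $\E\omega_j^{-p/2}\le C$. For $\nu\ge\nu_0$, the number $s_-^2$ is at least $\sigma_w^2/(2\nu_0)$ times the average of the $\omega_j$. Convexity then gives $\E s_-^{-p}\le C$.

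For $k$ layers, condition successively on the earlier layers. Use the chain rule for the first two bounds, and the supermultiplicativity of $s_-$ for the third.

\textbf{b)} Given the Gram matrix before a layer, the Gram matrix after it is an average of independent identically distributed terms, one for each neuron. Their mean is a continuous function of the earlier Gram matrix, and the same function describes the action of $\F$. Their variance is bounded when the earlier Gram matrix is bounded. The claim follows by induction from Chebyshev's inequality and uniform continuity on compact sets.

\textbf{c)} Apply b) to $v$ and to an orthonormal basis of $T$, and use Lemma \ref{lem:mf}b). With probability tending to one, the three variables satisfy the stated bounds with $3A/2$ in place of $2A$. By a) with exponent $2p$, the complementary event contributes $o(1)$ to their $p$th moments. \qed

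\medskip
From now on $p=16d$. Suppose that $F$ has length $k\in[m,2m]$ and large width, and that $\psi$ is a fixed smooth map of $d$ variables with $|\psi|\le R$. The identity
$\partial_{ij}(F\circ\psi)=DF\,\partial_{ij}\psi+D^2F(\partial_i\psi,\partial_j\psi)$
and Lemma \ref{lem:block} give, at every point $u$,
\begin{equation}\label{eq:second}
\|D^2(F\circ\psi)(u)\|_p\le2Ad\,\lambda^k|D^2\psi(u)|+C_m\|D\psi(u)\|^2 .
\end{equation}
Here and below, $C_m$ denotes a constant that may depend on $m$. Any $t\ge m$ consecutive layers can be cut into at most $t/m$ blocks with lengths in $[m,2m]$.

\subsection{Proof of Lemma \ref{lem:curv}}

Cut the $L$ layers into such blocks and fix an interior point $x$. Consider one block $F$, of length $k$, and condition on the earlier ones. Let $h$ be the representation before the block, and let $J,\kappa$ and $J',\kappa'$ be the values at $x$ before and after it.

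In normal coordinates at $x$ for the metric induced by $h$, the derivative $Dh$ is an isometric embedding and $D^2h=\mathrm{II}$. The new second fundamental form is the normal part of $D^2(F\circ h)$, written in a frame that is orthonormal for the new metric. Hence
$$
s_-^dJ\le J'\le s_+^dJ,\qquad\kappa'\le s_-^{-2}|D^2(F\circ h)| .
$$
Lemma \ref{lem:block}c) and Jensen's inequality give
\begin{equation}\label{eq:J}
(2A)^{-d}\lambda^{dk}J\le\E J'\le(2A)^d\lambda^{dk}J .
\end{equation}
H\"older's inequality and \eqref{eq:second} give
\begin{equation}\label{eq:Jk}
\E[J'\kappa'^d]\le(2A)^{3d}\lambda^{-dk}\big(2Ad\lambda^k\kappa+C_m\big)^dJ\le A_2J\kappa^d+C_m'J,
\end{equation}
where $A_2=(2d)^d(2A)^{4d}$. The powers of $\lambda$ cancel in the first term, so $A_2$ does not depend on $m$.

By \eqref{eq:J} and \eqref{eq:Jk}, one block multiplies the expectation of $J\kappa^d+C_m'J$ by at most $2A_2\max(1,\lambda)^{dk}$. The initial value of this quantity is bounded on $X$. Choose $m$ with $(2A_2)^{1/m}\le e^\eps$, iterate, and integrate over $x$. This proves the first claim.

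If $\lambda>1$, take $m$ so large that also $(2A)^dA_2\lambda^{-dm}\le1/2$. Let $\rho$ be the ratio $\E[J\kappa^d]/\E J$ of unconditional expectations. By \eqref{eq:J} and \eqref{eq:Jk}, its value after a block is at most $\rho/2+C_m''$. So $\rho$ is bounded uniformly in $x$ and $L$, and integration proves the second claim. \qed

\subsection{Proof of Lemma \ref{lem:disc}}

Put $U=\|D^2(F\circ\psi)\|_{L^{2d}(\B)}/(\eta r)$. Since $p\ge2d$ and $\|D\psi\|\le3r/2$, Minkowski's integral inequality and \eqref{eq:second} give
$$
\|U\|_p\le2Ad\lambda^k+C_mr_0\le3Ad\lambda^k
$$
when $r_0$ is small. Let $H=D(F\circ\psi)(0)/r$. Its extreme singular values are $s_\pm$. For $0<\theta\le1$, set
$$
Q=\theta s_-(H^TH)^{-1/2},\qquad r'=\theta s_-r .
$$
Then $\|Q\|=\theta$, $\|Q^{-1}\|=s_+/(\theta s_-)$ and $\det Q\ge(\theta s_-/s_+)^d$. The derivative of $F\circ\psi\circ Q$ at $0$ is $r'$ times an isometric embedding. Since $Q\B\subset\B$, a change of variables gives
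$$
\|D^2(F\circ\psi\circ Q)\|_{L^{2d}(\B)}\le\theta^2\Big(\frac{\theta s_-}{s_+}\Big)^{-1/2}U\eta r=\Big(\frac{\theta s_+U^2}{s_-^3}\Big)^{1/2}\eta r' .
$$
Thus $F\circ\psi\circ Q$ is an $r'$-disc whenever $\theta s_-\le\Gamma$, where
$$
\Gamma=\min\Big(s_-,\ \frac{s_-^4}{s_+U^2}\Big).
$$
Choose $\theta$ so that $r'=\min(r_0,\Gamma r)$. Finally, $1/\Gamma\le s_-^{-1}+s_+U^2s_-^{-4}$. The last term is a product of seven factors and $p\ge14$, so H\"older's inequality gives
$$
\|1/\Gamma\|_2\le\big(2A+(2A)^5(3Ad)^2\big)\lambda^{-k}.
$$
This defines $A_1$. \qed

\subsection{Proof of Lemma \ref{lem:island}}

\textbf{Comparison with infinite width.} Fix $n$. Integrating Lemma \ref{lem:block}a) along a segment gives $\|DF(h)v-DF(h')v\|_p\le C|h-h'||v|$. Combining this with \eqref{eq:holder}, and using that $g$ is Gaussian given $F$, we see that $g$ satisfies (G1) uniformly in $\psi$ and in the widths. This proves the tightness claim.

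Let $\bar g$ be the centered Gaussian field with covariance $\sigma_b^2+\langle\F^n\psi(u),\F^n\psi(u')\rangle$. These fields are also tight. Take any sequence of discs and blocks, with widths tending to infinity, along which both $g$ and $\bar g$ converge in law. By Lemma \ref{lem:block}b), the two limits have the same finite-dimensional distributions. Hence the Prokhorov distance between $g$ and $\bar g$ in $C^1(\B)$ tends to zero with the width, uniformly in $\psi$.

Suppose that the lemma is false. Then for each $n$ there are a disc $\psi_n$ and a block of length $n$ such that $\Pr(g_n\in\mathcal O_D)<1-\delta$, while $g_n$ is within Prokhorov distance $1/n$ of $\bar g_n$.

\textbf{Rescaling.} Fix distinct interior points $u_1,u_2,\dots$ of $\B$. For each $j$ and all large $n$, define
$$
\Psi^i_{n,j}(u)=\F^{n-i}\psi_n(u_j+\lambda^{-n}u),\qquad u\in\B,\quad i\in\{0,1\}.
$$
By Lemma \ref{lem:mf}b), c) and \eqref{eq:holder}, these maps are bounded in $C^{1,1/2}$. By Lemma \ref{lem:mf}d) and \eqref{eq:bilip},
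$$
|\Psi^i_{n,j}(u)-\Psi^i_{n,j}(u')|\ge c|u-u'| .
$$
Both bounds are uniform in $n$ and $j$.

For each $i$, consider the jointly Gaussian centered fields, indexed by $j$, with covariances $\sigma_b^2+\langle\Psi^i_{n,j}(u),\Psi^i_{n,j'}(u')\rangle$. For $i=0$, they are the fields $\bar g_n(u_j+\lambda^{-n}\,\cdot)$. By (G1) and a diagonal argument, along a subsequence of $n$ they converge jointly in law to centered Gaussian fields $(g^i_j)_{j\ge1}$, which form a tight family in $C^1(\B)$. Rescaling does not increase $C^1$ norms, so the fields $g_n(u_j+\lambda^{-n}\,\cdot)$ also converge jointly to $(g^0_j)$.

By Lemma \ref{lem:mf}a) and e),
$$
\E\, g^i_j(u)^2=q_*,\qquad\E\, g^i_j(u)g^i_{j'}(u')=c_*q_*\quad(j\ne j').
$$
Hence the averages $k^{-1}\sum_{j\le k}g^i_j(0)$ converge in $L^2$ to a Gaussian variable $Y^i$. Its variance, and its covariance with every $g^i_j(u)$, equal $c_*q_*$. For each fixed $i$, the fields $e^i_j=g^i_j-Y^i$ are therefore independent of each other and of $Y^i$.

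\textbf{Support of the limit.} Pass to a subsequence of $j$ along which $e^0_j$ and $e^1_j$ converge in law, to fields $e^0$ and $e^1$ with covariances $K^0$ and $K^1$. Then
\begin{equation}\label{eq:nondeg}
K^1(u,u)=(1-c_*)q_*>0,\qquad\E\big(e^1(u)-e^1(u')\big)^2\ge c^2|u-u'|^2 .
\end{equation}
Since $\Psi^0_{n,j}=\F\circ\Psi^1_{n,j}$, the limiting covariances satisfy
$$
K^0=q_*\Big[\C\Big(c_*+\frac{K^1}{q_*}\Big)-c_*\Big]=\sum_{k\ge1}\frac{\C^{(k)}(c_*)}{k!\,q_*^{k-1}}\,(K^1)^k .
$$
The series converges because $|K^1|\le(1-c_*)q_*$ and $\sum_k p_k=1$. All its coefficients are positive, because $c_*>0$ and infinitely many $p_k$ are positive.

By \eqref{eq:nondeg}, the values, the increments and the directional derivatives of $e^1$ have positive variance. So its RKHS has no common zero and separates both points and tangent vectors. By (G2) and (G3), the RKHS of $e^0$ is dense for $C^1$ convergence on compact subsets of the open ball. For every $y\in\R$, it thus contains a function $w$ with $y+w\in\mathcal O_D$. Since $\mathcal O_D$ is open and $w$ lies in the support of $e^0$, along our subsequence
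$$
\liminf_j\Pr(y+e^0_j\in\mathcal O_D)\ge\Pr(y+e^0\in\mathcal O_D)>0 .
$$

\textbf{Conclusion.} Condition on $Y^0=y$ and use independence. Almost surely, $g^0_j\in\mathcal O_D$ for some $j$. So there is $k$ such that this happens for some $j\le k$ with probability greater than $1-\delta$. This event is open. By the portmanteau theorem, the same bound holds for the fields $g_n(u_j+\lambda^{-n}\,\cdot)$, $j\le k$, when $n$ is large in our subsequence. An island of one of these fields gives an island of $g_n$, which contradicts the choice of $g_n$. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:pf-local}

We may assume $\eps<\log\lambda$ and $\delta<1$. Choose $m$ such that $(2A)^{1/m}\le e^{\eps/2}$ and $A_1\lambda^{-m}\le1/2$. For $x\in X_0$, put $\varphi_x(u)=\exp_x(r_0u)$, using the metric induced by $h^0$ and an orthonormal frame that depends measurably on $x$. Choose $r_0$ so small that Lemma \ref{lem:disc} applies, that $\varphi_x$ embeds $\B$ into the interior of $X$, and that $h^0\circ\varphi_x$ is an $r_0$-disc. The last condition can be met uniformly on $X_0$, because the second derivatives are $O(r_0^2)$.

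Take $n$ from Lemma \ref{lem:island} with $r=\delta r_0$. Take $N$ large enough for that lemma and for Lemmas \ref{lem:block} and \ref{lem:disc}. None of these choices involves $L$.

Cut the first $t=L-n$ layers into blocks and apply Lemma \ref{lem:disc} to each block in turn. We obtain a product $P$ of contractions such that $h^t\circ\varphi_x\circ P$ is a disc, of some random size $r(x)$. Consecutive sizes satisfy
\begin{equation}\label{eq:radius}
\frac{r_0}{r'}\le1+\frac1\Gamma\cdot\frac{r_0}{r},
\end{equation}
and the conditional mean of $1/\Gamma$ given the earlier blocks is at most $1/2$. By induction, $\E[r_0/r(x)]\le2$. So $r(x)\ge\delta r_0$ except with probability $2\delta$. On this event, put $P_1=(\delta r_0/r(x))P$. Then $h^t\circ\varphi_x\circ P_1$ is a $\delta r_0$-disc.

The size ratios in Lemma \ref{lem:disc} telescope, and we get
$$
\|P_1\|\le\prod s_-^{-1},\qquad\|P_1^{-1}\|\le\delta^{-1}\prod s_+,
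$$
where the products run over the blocks. By Lemma \ref{lem:block}c), the two products have means at most $e^{\eps t/2}\lambda^{-t}$ and $e^{\eps t/2}\lambda^t$. By Markov's inequality, except with probability $2\delta$, neither exceeds its bound by more than a factor $1/\delta$. Then $\varphi_x(P_1\B)$ lies within distance $Ce^{\eps L/2}\lambda^{-L}$ of $x$. Moreover, for $0<\theta\le1$, the set $\varphi_x(\theta P_1\B)$ contains the ball of radius $c\theta e^{-\eps L/2}\lambda^{-L}$ around $x$.

Now condition on the first $t$ layers, and apply Lemma \ref{lem:island} to $g=f\circ\varphi_x\circ P_1$. Except with probability $\delta$, $g$ has a $D$-island, and its image is a $D$-island of $f$. The functions $g$ are tight in $C^1(\B)$, and the density of $g(0)$ is at most $1/\sigma_b$. So there is a constant $\theta>0$ such that $g$ has no zero in $\theta\B$, except with probability $\delta$.

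For large $L$, the constants are absorbed by a further factor $e^{\eps L/2}$. The total failure probability is at most $6\delta$, and replacing $\delta$ by $\delta/6$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:betti}}

\textbf{Upper bound.} Condition on the hidden layers, and apply \eqref{eq:CL} to $h^L$ on $X$ and on $\partial X$. Then apply Lemma \ref{lem:curv} to each of these manifolds, with $\eps/2$ in place of $\eps$. When $d=1$, the boundary is a fixed finite set and contributes a constant. We obtain
$$
\E\mu\le Ce^{\eps L/2}\max(1,\lambda)^{dL}.
$$
By \eqref{eq:morse} and \eqref{eq:nD}, every $M$ is at most $3\mu$. Markov's inequality gives the upper bound, except with probability $Ce^{-\eps L/2}$.

\textbf{Lower bound.} There is nothing to prove for $\lambda\le1$. Let $\lambda>1$, and choose $0<\eps_1<\min(\eps/(2d),\log\lambda)$. Fix a compact set $X_0\subset X\setminus\partial X$ with nonempty interior. For large $L$, it contains at least $ce^{-d\eps_1L}\lambda^{dL}$ points whose balls of radius $e^{\eps_1L}\lambda^{-L}$ are disjoint.

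Apply Theorem \ref{thm:local} with parameters $\eps_1$ and $\delta_1$. Each of these balls fails to contain a $D$-island with probability at most $\delta_1$. By Markov's inequality, at least half of them contain one, except with probability $2\delta_1$. For large $L$, this gives $n_D\ge e^{-\eps L}\lambda^{dL}$. Take $\delta_1=\delta/(4d+4)$, apply this to the shapes $D,D_0,\dots,D_{d-1}$, and use \eqref{eq:nD}. \qed

\subsection{Proof of Theorem \ref{thm:mean}}

The upper bound follows from \eqref{eq:CL}, \eqref{eq:morse}, \eqref{eq:nD} and the second claim of Lemma \ref{lem:curv}. By \eqref{eq:nD}, it remains to bound $\E n_D$ from below for an arbitrary shape $D$.

We repeat the construction of Subsection \ref{sec:pf-local} with $X_0=X$. This time we choose $m$ such that $(2A)^{2d}A_1\lambda^{-m}\le1/2$, and we take $n$ from Lemma \ref{lem:island} with $r=r_0/28$ and $\delta=1/2$. Again $t=L-n$. For a block of length $k$, \eqref{eq:radius} and Cauchy--Schwarz give
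$$
\E[J'r_0/r']\le\E J'+(2A\lambda^k)^dA_1\lambda^{-k}\,\E[Jr_0/r].
$$
Divide by $\E J'$ and use the lower bound in \eqref{eq:J}. By induction, $\E[Jr_0/r]\le2\,\E J$ after every block. Call $x$ \emph{good} if $r(x)\ge r_0/4$. Then
$$
\E\big[J_t(x)\,\mathbf 1\{x\text{ is good}\}\big]\ge\tfrac12\,\E J_t(x).
$$

A good point $x$ has concentric neighborhoods $\Omega'_x\subset\Omega_x$ in $X$ that parametrize, under $h^t$, an $r_0/28$-disc and an $r_0/4$-disc respectively. Given the first $t$ layers, $\Omega_x'$ contains a $D$-island with probability at least $1/2$.

We now measure lengths and volumes in the metric induced by $h^t$. Suppose that one island lies in both $\Omega'_x$ and $\Omega'_{x_0}$. By \eqref{eq:bilip}, the distance from $x_0$ to $x$ is at most $3r_0/28$. Every path from $x_0$ that leaves $\Omega_{x_0}$ has length at least $r_0/8>3r_0/28$. So $x\in\Omega_{x_0}$, and the volume of $\Omega_{x_0}$ is bounded by a constant. Each island therefore accounts for a set of good points of bounded volume, and
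$$
n_D\ge c\int_XJ_t(x)\,\mathbf 1\{x\text{ is good and }\Omega_x'\text{ contains a $D$-island}\}\,dx .
$$
Taking expectations gives $\E n_D\ge(c/4)\,\E\mathcal V_t$. Finally, $\E\mathcal V_L\le C\,\E\mathcal V_t$ by Lemma \ref{lem:block}a), because $n$ is fixed. \qed

\section{Conclusion and future work}

We have shown that exponential topological complexity is typical for deep sigmoidal networks in the chaotic phase, at a width that does not grow with the depth. An integral of curvature bounds the Betti numbers from above. Nearly flat discs survive through arbitrarily many layers and produce components of every shape at the matching rate $d\log\lambda$. In the ordered and critical phases, the rate is zero up to an error that vanishes with the width.

Our width threshold is obtained by compactness and is not explicit. It would be useful to know whether a width linear in $d$ suffices. Other open cases are narrow networks in which some tangent directions contract, networks without biases, and the evolution of the Betti numbers during training.

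\end{document}
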